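\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\bigskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\map}{\mathrm{MAP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bit}{\mathit{Bit}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\chain}{\mathit{chain}}
\newcommand{\look}{\mathrm{look}}
\newcommand{\one}{\mathbf{1}}

\title{The Complexity of Simplifying FODD and GFODD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First Order Decision Diagrams (FODD) and their generalization (GFODD) represent functions over relational structures, and systems that use them depend on keeping the diagrams small. Hescott and Khardon modeled simplification as an equivalence test. They showed that this test is $\Pi^p_{k+1}$-complete for $k$ alternating blocks of max and min aggregation, where for $k\geq 2$ a bound on the number of objects is given in unary. We show that in the same setting simplification itself is one level harder: deciding whether a diagram has an equivalent one of a given size, in the same alternation class, is $\Sigma^p_{k+2}$-complete. For $k\geq 2$ it is $\Sigma^p_{k+2}$-hard even to distinguish diagrams of size $s$ that shrink to $s^{\epsilon}$ from those that do not shrink below $s^{1-\epsilon}$. Hence, unless the polynomial hierarchy collapses, no normal form of size polynomial in $s$ can be computed for these diagrams in polynomial time, even if equivalence tests are free. For FODDs with binary leaves over a fixed signature of arity $r\geq 2$, approximation within $s^{1-1/r-\epsilon}$ is $\Sigma^p_3$-hard, while a randomized algorithm with an equivalence oracle achieves the ratio $O(s^{1-1/(r+1)}\log s)$. The lower bounds use fixed signatures with equality, and they also hold for prenex sentences of first order logic.
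\end{abstract}

\section{Introduction}

Finding a short expression for a given function is one of the problems that led to the definition of the polynomial hierarchy \cite{St76}. The obvious algorithm guesses an expression and tests equivalence, which places minimization one level above equivalence. This algorithm is not always the best possible. Ordered binary decision diagrams with a fixed order can be minimized in polynomial time \cite{Br86}, and conjunctive queries can be minimized with polynomially many equivalence tests \cite{CM77}. Where the extra level is needed, proving it has been difficult, because the reduction must exclude every small expression. Umans showed that minimizing DNF formulas is $\Sigma^p_2$-complete \cite{Um01}, and used dispersers to prove polynomial inapproximability for this and related problems \cite{Um99}; see also \cite{TUZ07}. For general propositional formulas, $\Sigma^p_2$-completeness was shown under Turing reductions by Buchfuhrer and Umans \cite{BU11}, and recently under many-one reductions by Jaakkola \cite{Ja26}.

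This paper studies the question for FODDs \cite{WJK08} and GFODDs \cite{JKK11}, which represent value functions in relational planning. The planning algorithms combine diagrams repeatedly and must simplify the results. Hescott and Khardon \cite{HK} abstracted this step as testing whether a diagram is equivalent to a proposed smaller one, and determined the complexity of that test. Their analysis leaves open how hard it is to find the smaller diagram. They also noted that no normal form was known for GFODDs, an issue already raised for FODDs in \cite{WJK08}. One might hope that, as for conjunctive queries, equivalence tests suffice to simplify well, so that the upper bounds of \cite{HK} extend to the whole task.

We show that they do not, unless the hierarchy collapses. Let $s$ be the size of the input diagram and $k$ its number of aggregation blocks. The simplified diagram must stay in the same alternation class but is otherwise arbitrary. As in \cite{HK}, for $k\geq 2$ equivalence is relative to a bound on the number of objects, given in unary. Our results are as follows.

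(1) Minimization is $\Sigma^p_{k+2}$-complete under many-one reductions, for every $k\geq 1$. In particular it is $\Sigma^p_3$-complete for FODDs, with no bound on the number of objects.

(2) For $k\geq 2$, approximating the minimum size within $s^{1-\epsilon}$ is $\Sigma^p_{k+2}$-hard. The exponent is optimal, since returning the input achieves the ratio $s$. It follows that, unless the hierarchy collapses, no normal form of size polynomial in $s$ is computable in polynomial time with an equivalence oracle.

(3) For FODDs with predicates of arity $r\geq2$, approximation within $s^{1-1/r-\epsilon}$ is $\Sigma^p_3$-hard. This is close to the truth. For binary leaves and a fixed signature, a randomized algorithm with an equivalence oracle achieves the ratio $O(s^{1-1/(r+1)}\log s)$.

The hardness results use binary leaves and fixed signatures with equality and without constants. They hold whether or not the diagrams are required to be sorted, and they carry over to $\Sigma_k$ and $\Pi_k$ sentences of first order logic. We are not aware of earlier completeness results at these levels for minimizing the size of first order sentences or diagrams. Work on minimizing first order formulas, such as \cite{CM24}, has considered other measures, notably width.

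The main idea is to build a function with one long conjunction, which can be shortened exactly when a quantified Boolean formula is true. When the formula is false, an adversary defeats every small diagram by storing counterexamples in parts of the interpretation that the diagram has not inspected. The use of an expanding graph to create a large gap follows \cite{Um99,TUZ07}. For $k\geq 2$ a small diagram can inspect the whole interpretation, and we combine the adversary with the formulas of Sipser \cite{Si83} and the switching method of H{\aa}stad \cite{Ha86}. The algorithm in (3) adapts the learning algorithm of Bshouty et al.\ \cite{BCGKT96}.

Section~\ref{sec:prelim} gives definitions and the results we use. Section~\ref{sec:fodd} presents the reduction and analyzes it for FODDs, where the lower bound is elementary. Section~\ref{sec:gfodd} treats GFODDs and normal forms, and Section~\ref{sec:disc} discusses what remains open. Two technical lemmas are proved in the appendix.

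\section{FODDs and GFODDs and their Simplification Problems}
\label{sec:prelim}

\subsection{Syntax and Semantics}

A signature is a fixed finite set of predicates together with equality. We do not use constants. A GFODD $B$ consists of a rooted acyclic graph and an aggregation list. Each internal node is labeled by an atom and has a true edge and a false edge, and each leaf is labeled by a non-negative rational number. The leaves are {\em binary} if their values are 0 or 1. The aggregation list orders the variables and assigns $\max$ or $\min$ to each. The {\em size} $|B|$ is the number of internal nodes.

Given an interpretation $I$ with a non-empty domain, a valuation of the variables selects a path and hence a leaf. Aggregating the leaf values as the list prescribes, from the last variable to the first, gives $\map_B(I)$. With binary leaves, $\max$ and $\min$ act as $\exists$ and $\forall$. Two diagrams are {\em equivalent} if they have the same value on all interpretations, and {\em $N$-equivalent} if this holds on all interpretations with at most $N$ objects.

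A diagram is {\em $\max$-$k$-alternating} if its list consists of $k$ blocks, possibly empty, that alternate between $\max$ and $\min$ and start with $\max$. FODDs are the case $k=1$. We state results for these classes. Complementing the leaves and exchanging $\max$ with $\min$ preserves size and equivalence, so the same results hold for the classes that start with $\min$.

Atoms are ordered first by predicate and then lexicographically by arguments, using an order on the variables that is independent of the aggregation list. We take equality to be the first predicate. A diagram is {\em sorted} if its labels increase along every path. The diagrams we construct are sorted, and our size lower bounds apply to unsorted diagrams too.

\subsection{Computations with GFODDs}

It is convenient to describe diagrams by formulas. A {\em $\Sigma_k$ expression} is a prenex formula with $k$ alternating blocks of quantifiers, possibly empty and starting with $\exists$, whose matrix is a Boolean circuit of fan-in two with atoms as inputs. Its size is the number of gates, including inputs. By renaming variables apart and merging blocks, $\Sigma_k$ expressions are closed under $\wedge$, $\vee$ and $\exists$, and sizes add. The next lemma handles all ordering issues in the paper. It is proved in Appendix~\ref{app:sort}.

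\begin{lemma}
\label{lem:sort}
Over a fixed signature, a closed $\Sigma_k$ expression of size $z$ can be converted in polynomial time to an equivalent sorted $\max$-$k$-alternating GFODD with binary leaves, whose size is at least $z$ and at most $O(z)$.
\end{lemma}

\subsection{Complexity Theory Notation}

The problem $QBF_{k+2}$ asks whether a formula
\begin{equation}
\label{eq:qbf}
\Psi=\exists\sigma\,\forall\alpha\;\psi(\sigma,\alpha),
\qquad
\psi(\sigma,\alpha)=\exists\beta_1\forall\beta_2\cdots Q\beta_k\;\varphi(\sigma,\alpha,\beta_1,\ldots,\beta_k)
\end{equation}
is true, where $\varphi$ is a Boolean formula. It is $\Sigma^p_{k+2}$-complete \cite{St76}. By adding unused variables we assume that every block has $n$ bits, that $\varphi$ has length at most $n$, and that $n$ is a sufficiently large power of two. Logarithms are to base two, and $[w]=\{1,\ldots,w\}$.

An algorithm is {\em efficient} if it is deterministic and runs in polynomial time, or is randomized, never errs, and runs in expected polynomial time. If an efficient algorithm with a $\Sigma^p_{k+1}$ oracle solves $QBF_{k+2}$, then $\Sigma^p_{k+2}\subseteq\Pi^p_{k+2}$ and the hierarchy collapses. We use the following known results.

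\begin{theorem}[Hescott and Khardon \cite{HK}]
\label{thm:hk}
For FODDs, deciding whether $\map_B(I)\geq V$ is in NP, and equivalence is $\Pi^p_2$-complete. For $\max$-$k$-alternating GFODDs with $k\geq 2$ and $N$ in unary, $N$-equivalence is $\Pi^p_{k+1}$-complete. The upper bounds hold for all signatures of bounded arity and for unsorted diagrams.
\end{theorem}

\begin{theorem}[Guruswami, Umans and Vadhan \cite{GUV09}]
\label{thm:guv}
For every $\delta>0$ there is a constant $d$ such that for all $n\geq 2$ and $2\leq K\leq 2^n$ there is a map $\Gamma:\{0,1\}^n\times[D]\to\{0,\ldots,M-1\}$, with $2\leq D\leq n^d$ and $M\leq D^2K^{1+\delta}$, such that $|\Gamma(W\times[D])|\geq DK/2$ for every set $W$ of $K$ strings. Given $n$ and $K$, the map can be evaluated in time polynomial in $n$.
\end{theorem}

\subsection{Computational Problems}

For a FODD $B$, let $\opt(B)$ be the least size of an equivalent sorted FODD. For a $\max$-$k$-alternating GFODD $B$, let $\opt_N(B)$ be the least size of an $N$-equivalent sorted $\max$-$k$-alternating GFODD. In both cases the new diagram has the same signature as $B$ and may use any variables.

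\begin{definition}[FODD Minimization]
The input is a sorted FODD $B$ and an integer $t$. The question is whether $\opt(B)\leq t$.
\end{definition}

\begin{definition}[GFODD Minimization]
The input is a sorted $\max$-$k$-alternating GFODD $B$, an integer $t$, and an integer $N$ in unary. The question is whether $\opt_N(B)\leq t$.
\end{definition}

A {\em simplifier with ratio $\rho$} returns an equivalent (for GFODDs, $N$-equivalent) diagram in the same class, whose size is at most $\rho(|B|)$ times the larger of 1 and the optimum.

\section{The Complexity of Simplifying FODD}
\label{sec:fodd}

\begin{theorem}
\label{thm:fodd}
Let $r\geq 2$, and let the signature have equality, one binary predicate and one predicate of arity $r$. Then FODD Minimization is $\Sigma^p_3$-complete. Moreover, for every $\epsilon>0$ there is a polynomial time reduction that maps an instance $\Psi$ of $QBF_3$ to a sorted FODD $B$ with binary leaves, of size $s$, such that:
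\begin{itemize}
\item if $\Psi$ is true then $\opt(B)\leq s^{1/r+\epsilon}$;
\item if $\Psi$ is false then every FODD equivalent to $B$, sorted or not, has size at least $s^{1-\epsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
Hardness follows from the reduction with $\epsilon=1/8$ and $t=\lfloor s^{3/4}\rfloor$. We give the first parts of the proof for general $k$, since Section~\ref{sec:gfodd} uses them again. For the present theorem $k=1$.

\paragraph{Membership:}
If $t\geq|B|$ we accept. Otherwise we guess a sorted diagram of size at most $t$ and test equivalence using Theorem~\ref{thm:hk}. Only $O(t)$ variables occur in the guessed diagram, and by adding unused variables we can give both diagrams the same aggregation list. We may also take its leaf values from those of $B$. To see this, round each leaf down to a leaf value of $B$, or up to the least such value if there is none below. Rounding is monotone, so it commutes with $\max$ and $\min$, and it fixes every value of $\map_B$. The problem is therefore in $\Sigma^p_{k+2}$.

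\paragraph{Reduction basics:}
Let $\Psi$ be as in (\ref{eq:qbf}). We may assume $\epsilon<1$. Put $\delta=\epsilon/3$ and $K=n^c$, where the integer constant $c$ is chosen below. We write $\poly(n)$ for a quantity that, for large $n$, is bounded by a polynomial whose degree {\em does not depend on $c$}. Take $\Gamma$, $D$ and $M$ from Theorem~\ref{thm:guv}, and write $\Gamma(\sigma)=\{\Gamma(\sigma,i): i\in[D]\}$. Then $D=\poly(n)$ and $K\leq M\leq K^{1+\delta}\poly(n)$. For $E\subseteq\{0,\ldots,M-1\}$ let $W(E)=\{\sigma:\Gamma(\sigma)\subseteq E\}$. Since any $K$ strings have at least $K$ neighbors,
\begin{equation}
\label{eq:list}
|E|<K \quad\Longrightarrow\quad |W(E)|<K .
\end{equation}

A {\em memory} $X$ is a sequence of $L=2^\ell$ words $X[0],\ldots,X[L-1]$, each of $n$ bits. The number $L>M$ is fixed later. It is polynomial in $n$, so $\ell<n$. A {\em position} $p$ specifies a word and a bit in that word. It is a string of $m=\ell+\log n$ bits, and $X_p$ is the bit at that position. The memory in which all bits are 1 is denoted $\one$.

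The first $M$ words are called {\em registers}, and a register is {\em erased} if all its bits are 1. Every word {\em points to} the address given by its last $\ell$ bits. When we store an address in a word we pad it with zeros, so a register that stores an address is not erased.

For a register $j$ and a string $\sigma\in\{0,1\}^n$, define $\look(X,j,\sigma)$ as follows. Let $h_0$ be the address to which $X[j]$ points. For $i=1,\ldots,n$, let $h_i$ be the address to which $X[(h_{i-1}+\sigma_i)\bmod L]$ points. The result is the word $X[h_n]$. This procedure reads $n+2$ words, and it returns an $n$-bit string for every memory.

\paragraph{The main construction:}
Let $G(X)$ be the statement
\begin{quote}
there are a register $j$ that is not erased and a string $\sigma$ such that all registers in $\Gamma(\sigma)$ are erased and $\psi(\sigma,\look(X,j,\sigma))$ is true.
\end{quote}
Define Boolean functions of the memory by
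\begin{align*}
f(X)&=[\mbox{all registers are erased}]\ \vee\ G(X),\\
f_\sigma(X)&=[\mbox{all registers in $\Gamma(\sigma)$ are erased}]\ \vee\ G(X).
\end{align*}

\noindent
(C1) If $\forall\alpha\,\psi(\sigma,\alpha)$ is true, then $f=f_\sigma$.
\smallskip

Clearly $f\leq f_\sigma$. Conversely, suppose the registers in $\Gamma(\sigma)$ are erased. Either all registers are erased, or some register $j$ is not. In the second case $j$ and $\sigma$ witness $G(X)$, whatever the lookup returns. This proves C1.

Now suppose that $\Psi$ is false, and for each $\sigma$ fix $\alpha_\sigma$ such that $\psi(\sigma,\alpha_\sigma)$ is false. A {\em cell} is a pair of consecutive words outside the registers, called its word 0 and word 1. Its address is that of word 0. A {\em trie} for a set $W$ of strings consists of disjoint cells: a root for the empty string, and one cell for each non-empty prefix of a string in $W$. If $\pi b$ is such a prefix, with $b\in\{0,1\}$, then word $b$ of the cell of $\pi$ stores the address of the cell of $\pi b$. For $\sigma\in W$, word 0 of the cell of $\sigma$ stores $\alpha_\sigma$. The other words of these cells are unused. If $|W|<K$, the trie has at most $nK$ cells.

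\smallskip\noindent
(C2) Let $\Psi$ be false and let $E$ be the set of erased registers of $X$. If $|E|<K$ and every other register points to the root of a trie for $W(E)$, then $f(X)=0$.
\smallskip

Indeed, some register is not erased because $M\geq K$. If $j\notin E$ and $\Gamma(\sigma)\subseteq E$, then $\look(X,j,\sigma)=\alpha_\sigma$. Hence $G(X)$ is false.

\paragraph{From memories to interpretations:}
We use a binary predicate $\Succ$, variables $\bar a=(a_0,\ldots,a_{v-1})$, and the formula
$$\chain(\bar a)\;=\;(a_0\neq a_1)\wedge\bigwedge_{i<v-1}\Succ(a_i,a_{i+1}).$$
We also use a condition $\Bit(\bar a,p)$, defined separately for $k=1$ and for $k\geq2$. For any interpretation and any values of $\bar a$, its truth values at the positions $p$ form a memory $X^{\bar a}$. For the moment we allow Boolean variables in expressions. The definition of $\Bit$ will have two properties.
\begin{itemize}
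\item[(P1)] For a fixed position $p$, $\Bit(\bar a,p)$ has a $\Sigma_k$ expression of size $\poly(n)$.
\item[(P2)] When $p$ is a tuple of Boolean variables, both $\Bit(\bar a,p)$ and $\neg\Bit(\bar a,p)$ have $\Sigma_k$ expressions of size $v\cdot\poly(n)$.
\end{itemize}

It follows that $G(X^{\bar a})$ has a $\Sigma_k$ expression of size $v\cdot\poly(n)$. The expression guesses, in existential Boolean variables, $j$, $\sigma$, the contents of the registers in $\Gamma(\sigma)$, and the $n+2$ words read by the lookup. A circuit of size $\poly(n)$ computes from these guesses the position $p$ of each guessed memory bit $b$. For each of these $\poly(n)$ bits we assert $(b\wedge\Bit(\bar a,p))\vee(\neg b\wedge\neg\Bit(\bar a,p))$. Finally we assert that $j<M$, that register $j$ is not erased, that the registers in $\Gamma(\sigma)$ are erased, and that $\psi$ holds for $\sigma$ and the last word read. Writing the erasure conditions of $f$ and $f_\sigma$ as conjunctions and using P1, we obtain $\Sigma_k$ expressions
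$$\Phi=\exists\bar a\,\big(\chain(\bar a)\wedge f(X^{\bar a})\big),
\qquad
\Phi_\sigma=\exists\bar a\,\big(\chain(\bar a)\wedge f_\sigma(X^{\bar a})\big).$$

Next replace each Boolean variable by an equality between two new variables in the same block. This preserves the meaning when there are at least two objects. With one object the expressions are false both before and after the change, because of the conjunct $a_0\neq a_1$. Lemma~\ref{lem:sort} now gives sorted diagrams $B$ and $B_\sigma$ with
\begin{equation}
\label{eq:sizes}
K\leq M\leq|B|\leq (M+v)\cdot\poly(n),
\qquad
|B_\sigma|\leq v\cdot\poly(n).
\end{equation}
The reduction outputs $B$, which is computable in polynomial time. If $\Psi$ is true then, by C1, some $B_\sigma$ is equivalent to $B$ on all interpretations.

\paragraph{Completing the construction for FODDs:}
From here on $k=1$. Let $L$ be the least power of two with $L\geq M+2(n+1)K$, and let $v$ be the least power of two with $v^r\geq Ln$. Then $v\leq K^{(1+\delta)/r}\poly(n)$. Pad a position $p$ with zeros and split it into $r$ numbers $p^1,\ldots,p^r<v$. With $R$ the predicate of arity $r$, let
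$$\Bit(\bar a,p)=R(a_{p^1},\ldots,a_{p^r}).$$
For fixed $p$ this is one atom, which gives P1. For variable $p$ it is equivalent to
$$\exists e_1\ldots e_r\;\Big(\bigwedge_{i\leq r}\ \bigvee_{j<v}\,(p^i=j\ \wedge\ e_i=a_j)\Big)\wedge R(e_1,\ldots,e_r),$$
and its negation is obtained by negating the last atom. The size is $O(v\log v)$, which gives P2.

Choose $c$ so large that the factors $\poly(n)$ in the resulting bounds on $|B|$ and $|B_\sigma|$ are at most $K^\delta$. Then (\ref{eq:sizes}) gives $K\leq s\leq K^{1+2\delta}$ and $|B_\sigma|\leq K^{1/r+2\delta}\leq s^{1/r+\epsilon}$. This proves the first item of the theorem.

\paragraph{Correctness of the construction:}
It remains to treat a false $\Psi$. We first show:

\smallskip\noindent
(C3) For every set $S$ of fewer than $K$ positions there is a memory $X$ with $f(X)=0$ and $X_p=1$ for all $p\in S$.
\smallskip

Let $E$ be the set of registers that meet $S$. There are $(n+1)K$ disjoint cells, and at least $nK$ of them do not meet $S$. By (\ref{eq:list}) these suffice to hold a trie for $W(E)$. Start from $\one$, write the trie in these cells, and store the address of its root in every register outside $E$. No position in $S$ has changed, and C2 gives $f(X)=0$.

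For a memory $X$, let $I_X$ have domain $\{0,\ldots,v-1\}$, let $\Succ$ be the successor relation, and let $R$ consist of the tuples $(p^1,\ldots,p^r)$ with $X_p=1$. The only values satisfying $\chain$ are $a_i=i$, so $\map_B(I_X)=f(X)$.

Suppose that a FODD $B'$ with $|B'|<K$ is equivalent to $B$. Since $f(\one)=1$, some valuation reaches a leaf of $B'$ with value 1 on $I_{\one}$. Its path tests a set $S$ of fewer than $K$ positions. Take $X$ from C3. The same valuation follows the same path on $I_X$, so $\map_{B'}(I_X)\geq 1$, whereas $\map_B(I_X)=0$. Hence every equivalent FODD has size at least $K\geq s^{1-\epsilon}$.
\end{proof}

The gap in Theorem~\ref{thm:fodd} depends on the arity. The next result shows that this is unavoidable unless the hierarchy collapses. It uses the uniform generation theorem of \cite{BGP00}: with an NP oracle, a uniformly random witness for a satisfiable instance of a polynomial time relation can be produced in expected polynomial time. That theorem relativizes, so a $\Sigma^p_2$ oracle suffices for relations in $\mathrm{P}^{\mathrm{NP}}$.

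\begin{theorem}
\label{thm:alg}
Fix a signature without constants whose arity is at most $r$, where $r\geq 2$. There is an efficient randomized algorithm with a $\Sigma^p_2$ oracle that, given a sorted FODD $B$ with binary leaves, returns an equivalent sorted FODD of size $O(t_0^{\,r+1}\log t_0)$, where $t_0=\max\{\opt(B),2\}$. This yields a simplifier with ratio $O(s^{1-1/(r+1)}\log s)$.
\end{theorem}

\begin{proof}
We run stages $t=2,3,\ldots$ until one succeeds. In stage $t$, let $\mathcal H$ be the set of descriptions of FODDs with binary leaves, size at most $t$, and variables among $x_1,\ldots,x_{rt}$. The descriptions have a common length polynomial in $t$. Let $\mathcal I$ be the set of interpretations with domain $[j]$ for some $j\leq rt$. Then $\log|\mathcal I|=O(t^r)$.

\paragraph{Finding a correct majority:}
This step follows \cite{BCGKT96}. We keep a list of members of $\mathcal I$, initially empty, and let $\mathcal C\subseteq\mathcal H$ be the descriptions that agree with $B$ on the list. By Theorem~\ref{thm:hk}, membership in $\mathcal C$ is in $\mathrm{P}^{\mathrm{NP}}$. If the oracle reports that $\mathcal C$ is empty, the stage fails. Otherwise we draw $H_1,\ldots,H_q$ uniformly and independently from $\mathcal C$, where $q=O(t^r)$ is odd and at least $8\ln(2|\mathcal I|)$. We use the oracle to search for $I\in\mathcal I$ on which the majority of the $H_i$ disagrees with $B$. If there is one, we add it to the list and repeat.

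If less than a quarter of $\mathcal C$ is wrong on $I$, then by Hoeffding's inequality the majority is wrong on $I$ with probability at most $e^{-q/8}\leq 1/(2|\mathcal I|)$. So with probability at least $1/2$, a round either ends the loop or removes at least a quarter of $\mathcal C$. The expected number of rounds is $O(\log|\mathcal H|)$.

\paragraph{Turning the majority into a FODD:}
Suppose that the majority is correct on $\mathcal I$. It may still be wrong on larger interpretations, where different $H_i$ can use different objects. Give the $H_i$ disjoint tuples of $rt$ variables, $h=rtq$ variables in all. Let $\Theta$ assert that these variables can be given at most $rt$ distinct values in total, in such a way that a majority of the $H_i$ reach the leaf 1. Then $\Theta$ holds in $I$ iff the majority accepts some induced sub-interpretation of $I$ with at most $rt$ objects, that is, iff $B$ accepts one.

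To bound the number of distinct values, pass the $h$ variables through a permutation network with $O(h\log h)$ switches \cite{Wa68}, repeating a variable if needed to make $h$ a power of two. A switch with inputs $x,x'$ has new existential variables $y,y'$ as outputs, with the condition $(y=x\wedge y'=x')\vee(y=x'\wedge y'=x)$. We require that fewer than $rt$ pairs of adjacent outputs of the network differ. The network realizes every permutation, so this can be satisfied exactly when there are at most $rt$ values. Each $H_i$ gives a circuit of size $O(t)$, and the two counting circuits have size $O(h\log h)$. Thus $\Theta$ is a $\Sigma_1$ expression of size $O(t^{r+1}\log t)$. We convert it by Lemma~\ref{lem:sort}, and the stage succeeds if the oracle confirms that the result is equivalent to $B$.

In stage $t_0$ the set $\mathcal H$ contains a diagram equivalent to $B$, so $\mathcal C$ is never empty. That diagram has at most $rt_0$ variables, so $B$ accepts $I$ iff it accepts an induced sub-interpretation with at most $rt_0$ objects. Hence this stage succeeds if it is reached.

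For the ratio, return the smaller of $B$ and the result. If $t_0\geq s^{1/(r+1)}$ then $B$ itself has ratio $O(s^{r/(r+1)})$. Otherwise the result has ratio $O(t_0^{\,r}\log t_0)=O(s^{r/(r+1)}\log s)$.
\end{proof}

\section{The Complexity of Simplifying GFODD}
\label{sec:gfodd}

The lower bound for FODDs used the fact that one short path certifies the value 1. With $\min$ aggregation this fails, since a small diagram can check all registers by quantifying over them. We therefore hide each memory bit behind a formula of depth $k-1$. Reading a few bits remains cheap, and quantifying over all of them appears to need an extra block. The next lemma makes this precise, provided that the adversary of C3 can work online and only change bits from 0 to 1.

\begin{definition}
A function $f:\{0,1\}^U\to\{0,1\}$ is {\em $K$-resilient} if $f(\one)=1$ and there are non-empty sets $\mathcal X_0,\ldots,\mathcal X_{K-1}\subseteq f^{-1}(0)$ with the following property. For all $i<K-1$, $X\in\mathcal X_i$ and $p\in U$, there is $X'\in\mathcal X_{i+1}$ with $X'\geq X$ coordinatewise and $X'_p=1$.
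\end{definition}

A {\em $(k,K)$-circuit} has $k$ layers of gates of unbounded fan-in, alternately OR and AND, with a single OR gate in the top layer. Each layer has fewer than $2^K$ gates and takes its inputs from the next layer. The inputs of the bottom layer are decision trees of depth at most $K$, in any number. We write $f\circ g$ for the function obtained by replacing each input of $f$ by a copy of $g$ on its own variables.

\begin{lemma}
\label{lem:lift}
Fix $k\geq 2$. Given $U$ and $K$, one can construct in time polynomial in $|U|$ and $K$ a formula $g$ such that, for every $K$-resilient $f:\{0,1\}^U\to\{0,1\}$, no $(k,K)$-circuit computes $f\circ g$. The formula $g$ is a tree with OR gates at even depths, AND gates at odd depths, and distinct variables as leaves, all at depth $k-1$.
\end{lemma}

The proof is in Appendix~\ref{app:lift}.

\begin{theorem}
\label{thm:gfodd}
Let $k\geq 2$, and let the signature have equality, one unary predicate and three binary predicates. Then GFODD Minimization for $\max$-$k$-alternating diagrams is $\Sigma^p_{k+2}$-complete. Moreover, for every $\epsilon>0$ there is a polynomial time reduction that maps an instance $\Psi$ of $QBF_{k+2}$ to a sorted $\max$-$k$-alternating GFODD $B$ with binary leaves, of size $s$, and a number $N$ in unary, such that:
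\begin{itemize}
\item if $\Psi$ is true then some sorted $\max$-$k$-alternating GFODD of size at most $s^\epsilon$ is equivalent to $B$ on all interpretations;
\item if $\Psi$ is false then every $\max$-$k$-alternating GFODD that is $N$-equivalent to $B$, sorted or not, has size at least $s^{1-\epsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
Membership was shown in the proof of Theorem~\ref{thm:fodd}, and hardness again follows from the reduction. We use the functions $f$ and $f_\sigma$ and the diagrams $B$ and $B_\sigma$ of that proof, with new choices of $L$, $v$ and $\Bit$.

\paragraph{Completing the construction for GFODDs:}
Let $L$ be the least power of two with $L\geq M+2nKM$, and let $v=m+1$. Besides $\Succ$ we use binary predicates $A$ and $T$ and a unary predicate $P$. Put $\theta_{k-1}(y)=P(y)$, and for $1\leq i<k-1$ put
$$\theta_i(y)=\begin{cases}
\forall y'\,(T(y,y')\rightarrow\theta_{i+1}(y')) & \mbox{if $i$ is odd,}\\
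\exists y'\,(T(y,y')\wedge\theta_{i+1}(y')) & \mbox{if $i$ is even.}
\end{cases}$$
For a position $p=p_0\cdots p_{m-1}$ let
$$\Bit(\bar a,p)=\exists y\,\Big(A(y,a_m)\wedge\bigwedge_{j<m}\big(A(y,a_j)\leftrightarrow p_j\big)\wedge\theta_1(y)\Big).$$
In prenex form this has $k-1$ blocks and size $O(m)$. Both it and its negation are therefore $\Sigma_k$ expressions, and P1 and P2 hold. Now $v=\poly(n)$, so for large enough $c$ the bounds (\ref{eq:sizes}) give $K\leq s\leq K^{1+2\delta}$ and $|B_\sigma|\leq K^\delta\leq s^\epsilon$. Together with C1 this proves the first item.

Let $g$ be the formula of Lemma~\ref{lem:lift} for $K$ and the set $U$ of positions, and take one copy $g_p$ for each position $p$. For an assignment $x$ to the variables of these copies, define an interpretation $I_x$ as follows.
\begin{itemize}
\item The objects are $0,\ldots,m$ and the nodes of the trees $g_p$ other than their roots.
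\item $\Succ$ is the successor relation on $0,\ldots,m$, and $T$ relates a node to its children.
\item $A(y,j)$ holds iff $y$ is a child of the root of some $g_p$, and either $j=m$, or $j<m$ and $p_j=1$.
\item $P$ holds exactly at the leaves that $x$ sets to 1.
\end{itemize}
The reduction outputs $B$ and the number $N$ of these objects, which is polynomial in $n$. In $I_x$ the formula $\chain$ forces $a_i=i$, and then $\Bit(\bar a,p)$ equals $g_p(x)$. Hence
\begin{equation}
\label{eq:compose}
\map_B(I_x)=(f\circ g)(x).
\end{equation}

\paragraph{The online adversary:}
We claim:

\smallskip\noindent
(C4) If $\Psi$ is false then $f$ is $K$-resilient.
\smallskip

Reserve for each register $j$ its own zone $Z_j$ of $nK$ cells. Let $\mathcal X_i$ consist of the memories whose set $E$ of erased registers has at most $i$ members, and in which the following holds for every $j\notin E$. Register $j$ stores the address of the first cell of $Z_j$, the zone contains a trie for $W(E)$ with that root, and all words of the zone not used by the trie are zero. These sets are non-empty, and by C2 they are contained in $f^{-1}(0)$ for $i<K$.

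Let $X\in\mathcal X_i$ with $i<K-1$, and let $p$ be a position. If $p$ lies in register $j$ or in $Z_j$, put $E'=E\cup\{j\}$. Otherwise put $E'=E$. Set bit $p$ to 1 and erase the registers in $E'$. In every zone $Z_{j'}$ with $j'\notin E'$, extend the trie from $W(E)$ to $W(E')$. There is room by (\ref{eq:list}). The extension writes only in words that were unused, and hence zero. So no bit changes from 1 to 0, and the new memory is in $\mathcal X_{i+1}$. This proves C4.

\paragraph{Correctness of the construction:}
Let $\Psi$ be false, and let $B'$ be a $\max$-$k$-alternating diagram of size $t$ that is $N$-equivalent to $B$. By rounding we may assume that its leaves are binary. At most $2t$ variables occur in $B'$, and we discard the others.

The interpretations $I_x$ share a domain and differ only in $P$. Under a fixed valuation, each atom of $B'$ is either constant or one bit of $x$, so the leaf reached is given by a decision tree of depth at most $t$ in $x$. Replace each $\max$ block by an OR, and each $\min$ block by an AND, over the values of its variables. Layer $i$ then has one gate for each valuation of the first $i-1$ blocks, and so at most $N^{2t}$ gates. By (\ref{eq:compose}) this circuit computes $f\circ g$. If $t<K/(2\log N)$ it is a $(k,K)$-circuit, contradicting C4 and Lemma~\ref{lem:lift}. Since $N$ is polynomial in $n$, for large $n$ we get
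$$t\;\geq\;\frac{K}{2\log N}\;\geq\;K^{1-\delta}\;\geq\;s^{(1-\delta)/(1+2\delta)}\;\geq\;s^{1-\epsilon},$$
as required.
\end{proof}

By Theorem~\ref{thm:hk}, a $\Sigma^p_{k+1}$ oracle answers all equivalence tests for $\max$-$k$-alternating diagrams. The next two corollaries therefore limit every method built on such tests, including methods that remove one edge at a time. They refer to the signatures of Theorems~\ref{thm:fodd} and~\ref{thm:gfodd}, and they hold already for inputs with binary leaves.

\begin{corollary}
\label{cor:approx}
Suppose that the polynomial hierarchy does not collapse, and let $\epsilon>0$. For $k\geq 2$, no efficient simplifier with a $\Sigma^p_{k+1}$ oracle has ratio $s^{1-\epsilon}$. For FODDs of arity $r\geq2$, no efficient simplifier with a $\Sigma^p_2$ oracle has ratio $s^{1-1/r-\epsilon}$.
\end{corollary}

\begin{proof}
Apply the reductions with $\epsilon/3$ in place of $\epsilon$. The output of the simplifier has size at most $s^{1-2\epsilon/3}$ if $\Psi$ is true, and at least $s^{1-\epsilon/3}$ if $\Psi$ is false. Its size therefore decides $\Psi$.
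\end{proof}

A {\em normal form} for $\max$-$k$-alternating GFODDs maps $(B,N)$ to an $N$-equivalent diagram $\nu(B,N)$ in the same class, in such a way that $N$-equivalent inputs have the same image. It has {\em degree} $d$ if $|\nu(B,N)|=O(|B|^d)$, with a constant that does not depend on $N$. For FODDs we omit $N$. We do not require a normal form to be minimal.

\begin{corollary}
\label{cor:nf}
Suppose that the polynomial hierarchy does not collapse. For $k\geq 2$, no normal form of any degree is computed by an efficient algorithm with a $\Sigma^p_{k+1}$ oracle. For FODDs of arity $r\geq 2$, no normal form of degree $d<r$ is computed by an efficient algorithm with a $\Sigma^p_2$ oracle.
\end{corollary}

\begin{proof}
Let $k\geq 2$. If $\Psi$ is true then $\nu(B,N)=\nu(B_\sigma,N)$ for some $\sigma$, and this diagram has size $O(s^{d\epsilon})$. If $\Psi$ is false then $\nu(B,N)$ has size at least $s^{1-\epsilon}$. For $\epsilon<1/(d+1)$ and large $n$ this distinguishes the cases. For FODDs the first bound is $O(s^{d(1/r+\epsilon)})$, and we choose $\epsilon$ with $d(1/r+\epsilon)<1-\epsilon$.
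\end{proof}

The level of the oracle is tight. With a $\Sigma^p_{k+2}$ oracle and binary leaves, prefix search finds the lexicographically first among the smallest equivalent diagrams. This is an optimal simplifier and a normal form of degree one.

\begin{corollary}
Theorems~\ref{thm:fodd} and~\ref{thm:gfodd} hold with prenex $\Sigma_k$ sentences of first order logic in place of diagrams, where size is the number of occurrences of atoms. By negation they also hold for $\Pi_k$ sentences.
\end{corollary}

\begin{proof}
Membership is again by guessing and testing equivalence. To turn the circuits in $\Phi$ and $\Phi_\sigma$ into formulas of proportional size, add a Boolean variable for each gate to the last block. Let $\chi$ state that all these variables have the correct values, and let $o$ be the variable of the output gate. The new matrix is $\chi\wedge o$ if the last block is existential and $\chi\rightarrow o$ otherwise. Conjoin $a_0\neq a_1$ and replace Boolean variables by equalities as before.

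The lower bounds used only two facts about a diagram of size $t$: at most $t$ atoms determine its value under a valuation, and at arity two it has at most $2t$ variables. Both hold for a sentence of size $t$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The classification in \cite{HK} places evaluation of $\max$-$k$-alternating diagrams at level $k$ of the polynomial hierarchy and equivalence at level $k+1$. We have shown that minimization is at level $k+2$, and that for $k\geq 2$ it stays there even with the approximation ratio $s^{1-\epsilon}$. Exact equivalence tests guarantee that a simplification is correct. Unless the hierarchy collapses, polynomially many of them cannot guarantee that it is close to optimal.

Several questions remain open. For FODDs with binary leaves and arity $r$, we place the best exponent achievable with an equivalence oracle between $1-1/r$ and $1-1/(r+1)$, but we do not determine it. Our lower bound counts the ground atoms tested on one path. There are only $O(v^r)$ such atoms over $v$ objects, so closing the gap from below seems to require a different argument.

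For $k\geq 2$ the bound $N$ in our reduction is polynomially larger than the diagram. Better ratios may be possible when $N$ is small compared with $s$, and Corollary~\ref{cor:nf} does not exclude normal forms whose size grows polynomially with $N$. Our constructions also depend on equality.

Finally, the simplified diagram was required to stay in its alternation class. With one more block, the instances of Theorem~\ref{thm:gfodd} become small whether or not $\Psi$ is true, because the long conjunction can be replaced by a quantifier. It would be interesting to know how hard simplification is when it may add alternations, or use sum and average aggregation.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:sort}}
\label{app:sort}

\begin{proof}
As in the reductions of \cite{HK}, we obtain a sorted diagram by making copies of variables and tying them together with equalities. Let $C(\bar x)$ be a circuit of size $z$ over atoms. We construct a sorted graph $\Delta(\bar x,\bar u)$ with binary leaves such that $C(\bar x)=\max_{\bar u}\Delta(\bar x,\bar u)$ in every interpretation and for all values of $\bar x$.

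This suffices. If the last block is existential, we add $\bar u$ to it. If it is universal, we apply the construction to $\neg C$, exchange the leaves, and add $\bar u$ to that block. Inputs of the form $x=x$ are treated as constants.

\paragraph{At least two objects:}
By a {\em bit} we mean an equality between two new variables. Introduce a bit $b_g$ for each gate $g$, including the inputs, and a bit $b_{R,e}$ for each predicate $R$ other than equality and each $e\in\{0,1\}$. For each input $g=R(\bar x_g)$ with such a predicate and each $e$, introduce a tuple $\bar u_{g,e}$ of new variables. The graph starts with a chain of the following checks, each of which exits to 0 on failure:
\begin{itemize}
\item the bit of the output gate is 1;
\item the bit of each internal or constant gate is correct, given the bits of its inputs;
\item for each input $g$ that is an equality, $b_g$ equals its truth value;
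\item for each other input $g=R(\bar x_g)$ and each $e$: if $b_g=e$, then $b_{R,e}=1$ and $\bar u_{g,e}=\bar x_g$.
\end{itemize}
Each check has constant size and uses only equalities. After the chain comes a complete decision tree on the bits $b_{R,e}$, which has constant size since the signature is fixed. Each leaf of this tree is replaced by a path. The path checks that $R(\bar u_{g,e})$ has truth value $e$, for all $R$ and $e$ with $b_{R,e}=1$ and all inputs $g$ with predicate $R$. These atoms are distinct, and we list them in sorted order. Failure leads to 0 and the end of the path leads to 1.

If a valuation reaches 1, then every $b_g$ is the true value of its gate, so $C$ is true. Conversely, suppose that $C$ is true and that there are at least two objects, so that bits can take either value. Give each $b_g$ its true value, and set $b_{R,e}=1$ iff some input with predicate $R$ has value $e$. Set $\bar u_{g,e}=\bar x_g$ if $g$ has value $e$. Otherwise set it to the arguments of some input with the same predicate and value $e$, if there is one, and arbitrarily if not. This valuation reaches 1.

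\paragraph{One object:}
Add a new root that tests $u=u'$ for new variables $u,u'$. Its false edge leads to the graph above. Its true edge leads to a path checking that $u=x$ for every variable $x$ of $C$, with failure leading to 0. The path is followed by a sorted decision tree on the atoms $R(u,\ldots,u)$, whose leaves give the value of $C$ when all its variables equal $u$. This branch reaches 1 only if $C$ is true, and it computes $C$ when there is one object.

\paragraph{Fixing the order of equalities:}
On every path the equalities now precede the other atoms, and the other atoms are sorted. Number the equality nodes in topological order, and take new variables $e_1\prec e_2\prec\cdots$. Suppose that node $i$ compares $x$ and $y$, where $x\prec y$. Replace it by a node $e_i=x$, whose false edge leads to 0 and whose true edge leads to a node $e_i=y$ with the children of the original node. The graph is now sorted. Every valuation reaches either its original leaf or 0, and it reaches the original leaf when each $e_i$ has the value of the corresponding $x$. Hence the maximum is unchanged.

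Every gate contributes at least one node, and the total size is $O(z)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lift}}
\label{app:lift}

\begin{proof}
We define functions $F_i$ on sets of variables $U_i$, and put $w_i=16K|U_i|$. Let $F_1=f$ and $U_1=U$. Obtain $F_2$ by replacing each input $p$ of $f$ by $\bigvee_{a\in[w_1]}x_{p,a}$. For $i\geq 2$, obtain $F_{i+1}$ by replacing each variable $u\in U_i$ by a {\em block}
$$\bigvee_{a\in[w_i]}\ \bigwedge_{b\in[w_i]}x_{u,a,b}\quad\mbox{if $i$ is even},
\qquad
\bigwedge_{a\in[w_i]}\ \bigvee_{b\in[w_i]}x_{u,a,b}\quad\mbox{if $i$ is odd}.$$
The top gate of a block has the same type as the gate it feeds, and we merge the two. Thus $F_k=f\circ g$ for a formula $g$ of the stated shape, which depends only on $k$, $|U|$ and $K$ and has polynomial size for fixed $k$. We show by induction on $k\geq 2$ that $F_k$ has no $(k,K)$-circuit.

\paragraph{The base case:}
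Write $w=w_1$. A $(2,K)$-circuit for $F_2$ is a disjunction of fewer than $2^K$ CNF formulas, each with clauses of at most $K$ literals. Choose $\gamma:U\to[w]$ uniformly at random. For $X\in\{0,1\}^U$, let $x(\gamma,X)$ be the assignment with $x_{p,\gamma(p)}=X_p$ for all $p$ and with all other variables 0. Then $F_2(x(\gamma,X))=f(X)$. We claim that each CNF $H$ of the circuit satisfies
\begin{equation}
\label{eq:base}
\Pr_\gamma\big[H\mbox{ accepts }x(\gamma,\one)\big]\leq (K/w)^K\leq 2^{-K}.
\end{equation}
Given this, for some $\gamma$ all the CNFs reject $x(\gamma,\one)$, which contradicts $f(\one)=1$.

To prove (\ref{eq:base}), fix $X^0\in\mathcal X_0$, and fix one reply $X'$ for each triple $(i,X,p)$ in the definition of resilience. For each sequence $(j_0,\ldots,j_{K-1})\in[K]^K$ consider the following run of at most $K$ rounds. In round $i$ we have $X^i\in\mathcal X_i$. Since $f(X^i)=0$, the formula $H$ rejects $x(\gamma,X^i)$. Take the first clause it violates. The round {\em succeeds} if literal number $j_i$ of this clause exists and is the positive literal $x_{p,\gamma(p)}$ for some $p$ with $X^i_p=0$. In that case, if $i<K-1$, we let $X^{i+1}$ be the reply to $(i,X^i,p)$. If the round does not succeed, the run stops.

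Reveal $\gamma(p)$ only when $p$ is first tested or first becomes 1. A position tested in a successful round becomes 1, and the sequence $X^i$ is increasing. So at the start of round $i$ the revealed values are exactly those with $X^i_p=1$. They determine $x(\gamma,X^i)$, and hence the literal to be tested, while the other values of $\gamma$ remain uniform and independent. Each round therefore succeeds with conditional probability at most $1/w$, and all $K$ rounds succeed with probability at most $w^{-K}$.

Suppose that $H$ accepts $x(\gamma,\one)$. Then every clause violated by $x(\gamma,X^i)$ has a literal that is true in $x(\gamma,\one)$. The two assignments differ only in the variables $x_{p,\gamma(p)}$ with $X^i_p=0$, so this literal is one of those variables, occurring positively. Hence some sequence makes all rounds succeed. A union bound over the $K^K$ sequences gives (\ref{eq:base}).

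\paragraph{The inductive step:}
Suppose that $F_{k+1}$ has a $(k+1,K)$-circuit, where $k\geq2$. Write $w=w_k$. We describe the case where the blocks are ORs of ANDs; in the other case exchange 0 and 1 in the restrictions.

View each block as a $w\times w$ array whose rows are the AND gates. Let $\mathcal R$ be the set of restrictions obtained as follows. In every row choose one entry and set the other entries to 1. In every block leave one of the chosen entries free and set the other chosen entries to 0. There are $w^{w+1}$ choices per block. Each $\rho\in\mathcal R$ makes every block equal to its free variable, and so turns $F_{k+1}$ into $F_k$.

Each bottom gate of the circuit computes a DNF with terms of at most $K$ literals, or the negation of one. Fix such a DNF, with no variable repeated in a term. Call $\rho$ {\em bad} if the restricted DNF has no decision tree of depth less than $K$. We bound the number of bad restrictions using the encoding argument of Razborov \cite{Ra95}.

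Consider the decision tree that repeatedly takes the first term not yet falsified and queries all its remaining free variables, until a term is satisfied or none is left. If $\rho$ is bad, some path makes at least $K$ queries. Keep the first $K$ queries on the first such path, and let $\tau_1,\ldots,\tau_h$ be the terms in which they are made. Let $\rho'$ extend $\rho$ by giving each of these $K$ variables the value that satisfies its literal in the term where it was queried. For each query, record the index of that literal in its term, the answer on the path, and whether it is the last recorded query of its term. There are at most $(4K)^K$ possible records.

The restriction $\rho'$ and the record determine $\rho$. Indeed, $\tau_1$ is the first term not falsified by $\rho'$, and the record identifies the variables queried in it. After we reset those variables to their answers on the path, $\tau_2$ is the first term not falsified, and so on. Freeing the $K$ variables found in this way gives $\rho$.

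It remains to count the possible $\rho'$. Exactly $K$ blocks have no free variable in $\rho'$. If the free variable of such a block was set to 0, every row has one 0, which gives $w^w$ patterns. If it was set to 1, one row has no 0 and each other row has one, which gives $w\cdot w^{w-1}$ patterns. So there are $2w^w$ patterns in place of $w^{w+1}$, and the number of possible $\rho'$ is at most $|U_k|^K(2/w)^K|\mathcal R|$. The fraction of bad restrictions is therefore at most
$$\left(\frac{8K|U_k|}{w}\right)^K=2^{-K}.$$
There are fewer than $2^K$ bottom gates, so some $\rho$ is bad for none of them. Apply this restriction and replace each bottom gate by a decision tree of depth less than $K$. The result is a $(k,K)$-circuit for $F_k$, contrary to the inductive hypothesis.
\end{proof}

\end{document}
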